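# Uniform Posterior Conformal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior conformal prediction (PCP) guarantees coverage conditional on $m$ cluster labels sampled from the membership probabilities of the test point. This guarantee is tied to one choice of membership probabilities, and to the particular draw from which the interval was built. This article introduces *uniform posterior conformal prediction* (UPCP), a non-randomized interval that satisfies the same finite-sample, distribution-free guarantee simultaneously for all membership probabilities that are smooth in a $d$-dimensional summary of the features, with any number of clusters. The true probabilities therefore need not be known. Beyond the error of a pilot estimate, UPCP has mean squared conditional coverage error $O(m^{d/2}/n)$, for every feature distribution and with no logarithmic factor. We prove that every method pays this much for the PCP guarantee, even for a single known set of membership probabilities. When the probabilities are known, a variant keeps the distribution-free guarantee and has exact finite-sample conditional validity under the mixture model, where PCP is only approximately valid.

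## 1 Introduction

Conformal prediction [Vovk et al., 2005] equips an arbitrary predictive model with intervals that cover at a prescribed rate over the whole population. Users often want the same assurance for the type of case in front of them. A hospital forecasting lengths of stay, for example, wants intervals that are reliable for each type of patient. Yet patient types are latent, and a clinician, an insurer and a regulator may each model them differently. This paper asks whether one interval can be valid for all of these models, and at what cost.

### 1.1 One clustering, or all of them?

Let $Z_i=(X_i,Y_i)$, $i\in[n+1]$, be exchangeable, with $Z_{n+1}$ the test point. Fix $\alpha\in(0,1)$ and a pre-fitted model $\hat\mu$, and write $R_i=|Y_i-\hat\mu(X_i)|$. All intervals below are centered at $\hat\mu(X_{n+1})$. Zhang and Candès [2024] describe latent types by the mixture model

$$R_i\mid X_i\sim\sum_{k=1}^K\pi_k(X_i)f_k. \tag{1}$$

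Given the data, their method draws $L^\star\sim\mathrm{Multi}(m,\pi(X_{n+1}))$ and sets $\pi^\star(X_{n+1})=L^\star/m$. Write

$$b_l(x)=\prod_{k=1}^K\pi_k(x)^{l_k}.$$

The half-width of the PCP interval is the $(1-\alpha)$-quantile of $R_1,\dots,R_n,+\infty$, with weights proportional to $b_{L^\star}(X_1),\dots,b_{L^\star}(X_{n+1})$. Their Theorem 1 states that, whether or not (1) holds, this interval satisfies

$$\mathbb P\{Y_{n+1}\notin\hat C_n(X_{n+1})\mid\pi^\star(X_{n+1})\}\le\alpha. \tag{2}$$

Their Proposition 2 extends (2) to an estimate $\hat\pi$ that is refitted for every candidate response.

These results concern only the probabilities supplied to the method. If $\hat\pi$ is inaccurate, they do not give (2) for the true $\pi$. Even with the true $\pi$, the inequality can fail for a regulator who redraws $L^\star$.

For instance, take $K=2$, $m=1$, $\alpha=0.1$, $f_1=\mathrm{Unif}[1,2]$ and $f_2=\mathrm{Unif}[0,1]$, and let $\pi_1(X)$ equal $0.8$ or $0.2$ with equal probability. As $n\to\infty$, the miscoverage of PCP at $\pi_1(X)=p$ tends to $\alpha p\{p/0.68+(1-p)/0.32\}$. Given that a fresh draw selects the first cluster, the miscoverage is about $0.126$.

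### 1.2 Validity over all smooth membership probabilities

Requiring (2) for every $\pi$ amounts to conditional validity, which no informative distribution-free interval has [Vovk, 2012; Lei and Wasserman, 2014]. We require it for every smooth $\pi$.

Fix a summary $\zeta:\mathcal X\to[0,1]^d$, such as the rescaled features or a representation learned on separate data. Let $s=\max\{2,\lfloor d/2\rfloor+1\}$. Let $\Phi_M$ be the set of $\varphi\in C^s([0,1]^d)$ whose partial derivatives of orders $1,\dots,s$ are bounded by $M$ in absolute value. We call $\pi$ **$B$-smooth** if $\log\pi_k=\varphi_k\circ\zeta$ with $\varphi_k\in\Phi_B$ for every $k$.

A softmax of affine functions of $\zeta$ with bounded slopes is $B$-smooth, with $B$ independent of $K$ and of the intercepts. Indeed, the derivatives of its log-normalizer are cumulants of a bounded random vector. In particular, any $\pi$ bounded away from zero is smooth if $\zeta$ is its own vector of rescaled log-odds, in which case $d=K-1$.

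For $M\ge1$, let $\mathcal B_M=\{e^{\varphi\circ\zeta}:\varphi\in\Phi_M\}$. Our target is

$$\mathbb E\big[b(X_{n+1})\big(\mathbb 1\{Y_{n+1}\notin\hat C_n(X_{n+1})\}-\alpha\big)\big]\le0\qquad\text{for all }b\in\mathcal B_M. \tag{3}$$

If $\pi$ is $B$-smooth and $mB\le M$, every $b_l$ lies in $\mathcal B_M$. Since $\mathbb P\{L^\star=l\mid Z_{[n+1]}\}$ is a constant multiple of $b_l(X_{n+1})$, a non-randomized interval satisfying (3) satisfies (2) for all such $\pi$ and $m$.

The whole real line also satisfies (3), so we need a measure of efficiency. For i.i.d. data, let $G(r\mid x)=\mathbb P\{R\ge r\mid X=x\}$. Let $\hat\alpha$ be the miscoverage probability of an interval given $Z_{[n]}$, $X_{n+1}$ and any randomness the interval uses. In the spirit of Kiyani et al. [2024], define

$$\mathrm{Err}(\hat C_n)=\{\mathbb E(\hat\alpha-\alpha)^2\}^{1/2}.$$

When $G(\cdot\mid x)$ is continuous, this is the distance between the half-width and the oracle conditional quantile, on the probability scale. It penalizes intervals that are too long as well as those that are too short. By Markov's inequality, the interval is infinite with probability at most $\mathrm{Err}^2/\alpha^2$.

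### 1.3 Preview of results

Theorem 1 is our main result. It constructs an interval satisfying (3), and hence (2) for all smooth $\pi$, with $\mathrm{Err}^2$ of order $M^{d/2}/n$ plus the squared error of a pilot estimate. Theorem 2 treats a known, completely arbitrary $\pi$ and adds exact conditional validity under (1). Theorem 3 shows that (2) for a single known $\pi$ with $K=d+1$ already forces $\mathrm{Err}^2\gtrsim\min\{1,m^{d/2}/n\}$. Thus, in the worst case, uniformity over $\pi$ and the removal of randomization together cost only a constant factor.

### 1.4 Related work

Methods with guarantees beyond marginal validity mostly rely on localization or on a class of covariate shifts.

Among localization methods, the closest to PCP is that of Hore and Barber [2025], which conditions on a noisy copy of the test features. They ask whether their method can be derandomized without losing its guarantees. The class $\mathcal B_M$ contains all Gaussian kernels with center in the cube and bandwidth $\sigma\ge M^{-1/2}$, so (3) gives valid coverage under all of these reweightings at once. Min et al. [2026] and Conrad et al. [2026] bound the conditional error of randomized localization. For learned pivotal scores, the latter obtain $(n\sigma^d)^{-1/2}$ plus a uniform estimation error, assuming a feature density bounded below. We reach the same calibration rate under the uniform guarantee (3), with no density assumption and with the estimation error averaged over the features.

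The formulation of conditional coverage through covariate shifts is due to Gibbs et al. [2025], whose method is exact for finite-dimensional linear classes. The span of $\mathcal B_M$ is infinite-dimensional in general. Even for one $\pi$, the span of the $b_l$ has dimension $\binom{m+K-1}{K-1}$ when $\pi(X)$ has a density. Once this exceeds $n$, the class interpolates the sample and their non-randomized interval is the whole line. That route therefore needs $n\gtrsim m^{K-1}$, whereas for $\pi$ bounded away from zero ours needs $n\gg m^{(K-1)/2}$. Barber et al. [2021] obtain coverage on all sufficiently probable sets in a class, with efficiency governed by its VC dimension. Yang and Jin [2026] cover finitely many source distributions by a union of conformal sets, a device we also use.

Several other ingredients are borrowed. Scores based on an estimated conditional distribution come from Chernozhukov et al. [2021], and Zhong et al. [2026] use a mixture estimate in this way to obtain marginal validity. Optimizing a prediction set given the unordered sample appears in Hoff [2023] and, for one known shift, in Li [2026]. Least-squares estimation of mixture components is classical [Maiboroda and Sugakova, 2012], and including the test point in the design follows Forster and Warmuth [2002]. Our comparison of smooth functions with $O(M^{d/2})$ paraboloids is inspired by the polytope approximation of Dudley [1974].

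## 2 Uniform posterior conformal prediction (UPCP)

### 2.1 UPCP interval with unknown $\pi$

Call a set $A\subseteq[n+1]$ **admissible** for nonnegative weights $(b_i)$ if

$$\sum_{i\in A}b_i\le\alpha\sum_{i=1}^{n+1}b_i.$$

Call it admissible for $\mathcal B_M$ if this holds with $b_i=b(X_i)$ for all $b\in\mathcal B_M$. Subsets of admissible sets are admissible.

Suppose that $A$ is computed from the sample *equivariantly*, meaning that relabelling the sample relabels $A$. Suppose also that miscoverage implies $n+1\in A$. If the weights are bounded, the pairs $(Z_i,b_i)$ are exchangeable, and $A$ is always admissible, then

$$\mathbb E\big[b_{n+1}(\mathbb 1\{Y_{n+1}\notin\hat C_n\}-\alpha)\big]\le\frac1{n+1}\mathbb E\sum_{i=1}^{n+1}b_i(\mathbb 1\{i\in A\}-\alpha)\le0. \tag{4}$$

The oracle interval misses the points with $V_i:=G(R_i\mid X_i)<\alpha$, or equivalently with $1-V_i/\alpha>0$. This set is usually not admissible. Our main technical result is that small margins repair all of its infinitely many constraints, however the points are arranged.

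**Proposition 1.** Fix $M\ge1$, numbers $a_i\ge0$ and points $\zeta_i\in[0,1]^d$ for $i\in[n+1]$. The algorithm in Appendix A maps any scores $S_1,\dots,S_{n+1}\le1$ to margins $T_1,\dots,T_{n+1}\in[0,1]$. It is equivariant in the triples $(a_i,\zeta_i,S_i)$. Each $T_i$ does not depend on $S_i$ and is nondecreasing in the other scores. Moreover:

(a) The set $\{i:S_i>T_i\}$ is admissible for the weights $a_ie^{\varphi(\zeta_i)}$, for every $\varphi\in\Phi_M$.

(b) Let $V_1,\dots,V_{n+1}$ be i.i.d. uniform on $[0,1]$. Let $\rho$ be a fixed nonnegative vector with $\|\rho\|_2\le1$, and let $\Xi\ge0$ be a random variable, possibly dependent on the $V_i$. If $S_i\le1-V_i/\alpha+\Xi\rho_i$ for all $i$, then

$$\mathbb E\sum_{i=1}^{n+1}T_i^2\le CM^{d/2}(1+\mathbb E\,\Xi^2),$$

where $C$ depends only on $\alpha$ and $d$.

**UPCP interval.** Let $\hat G(r\mid x)$ be a pilot estimate of $G$, fitted on independent data. We take it to be strictly decreasing in $r$, which can be arranged by adding $e^{-r}/n$ to a nonincreasing estimate. Its error is

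$$\eta(x)=\sup_{r\ge0}|\hat G(r\mid x)-G(r\mid x)|,\qquad \bar\eta=\{\mathbb E\,\eta(X)^2\}^{1/2}.$$

Put $\hat V_i=\hat G(R_i\mid X_i)$ and $\hat V^y=\hat G(|y-\hat\mu(X_{n+1})|\mid X_{n+1})$. Consider the maximum of $\sum_{i\in A\cap[n]}(\alpha-\hat V_i)$ over sets $A$ admissible for $\mathcal B_M$. Let $W_0$ be its value subject to $n+1\notin A$, and $W_1$ its value subject to $n+1\in A$, with $\max\emptyset=-\infty$. Neither depends on $Y_{n+1}$. Define

$$\hat C_n^{\rm UPCP}(X_{n+1})=\{y:\hat V^y\ge\alpha-(W_0-W_1)\}. \tag{5}$$

Computing (5) is a combinatorial problem, so we also give a version that needs only convex programs. Apply Proposition 1 with $a_i=1$, $\zeta_i=\zeta(X_i)$ and $S_i=\min\{1,1-\hat V_i/\alpha\}$, and define

$$\hat C_n^{\rm cvx}(X_{n+1})=\big\{y:\min\{1,1-\hat V^y/\alpha\}\le T_{n+1}\big\}. \tag{6}$$

Neither interval uses $\pi$, $K$ or $L^\star$.

**Theorem 1.** Fix $n\ge1$, $M\ge1$, a summary $\zeta$ and a pilot $\hat G$.

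(a) If $Z_1,\dots,Z_{n+1}$ are exchangeable, both intervals satisfy (3). They satisfy (2) for every $K$, every $B$-smooth $\pi$ and every $m\le M/B$. The same holds when $\pi$ is replaced by a $B$-smooth $\hat\pi$ learned from $Z_{[n+1]}$ by any algorithm whose output distribution is invariant to the order of the data.

(b) If the data are i.i.d. and $G(\cdot\mid x)$ is continuous for all $x$, then

$$\mathrm{Err}(\hat C_n^{\rm UPCP})\le C\sqrt{M^{d/2}/n}+2\bar\eta,\qquad \mathrm{Err}^2(\hat C_n^{\rm cvx})\le CM^{d/2}(1/n+\bar\eta^2),$$

where $C$ depends only on $\alpha$ and $d$.

(c) In the setting of (b), let $\tilde C_n$ be any non-randomized interval that is symmetric in the validation points and satisfies (3) for all exchangeable laws. It may be tailored to the true distribution. Then

$$\mathrm{Err}(\hat C_n^{\rm UPCP})\le\mathrm{Err}(\tilde C_n)+2\bar\eta.$$

In the hospital example, each party can bring its own smooth model of patient types and draw its own labels, and the same interval is valid for all of them. A learned $\hat\pi$ is covered without any refitting over candidate responses. The $m$ labels may even come from $m$ different $B$-smooth models, each chosen in light of the earlier labels, because the likelihood of the resulting sequence still lies in $\mathcal B_M$.

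The pilot affects only efficiency. Under the mixture model, an accurate pilot is available without knowing any of the model's components.

**Corollary 1.** Suppose the data are i.i.d. and obey (1), with unknown $K$, unknown $B$-smooth $\pi$ and unknown atomless $f_k$. With a pilot fitted to $n$ further observations,

$$\mathrm{Err}^2(\hat C_n^{\rm UPCP})\le C\big(M^{d/2}/n+n^{-2s/(2s+d)}\big),$$

where $C$ depends only on $\alpha$, $d$ and $B$.

### 2.2 UPCP interval with true $\pi$

Now let $\pi$ be given, with $K\ge2$. It need not be smooth, and its entries may vanish. No pilot or additional data will be needed. Let $\Lambda$ be the maximum of $1$ and the values $\log(1/\pi_k(X_i))$ over the positive entries $\pi_k(X_i)$, $i\in[n+1]$.

We apply Proposition 1 several times and let $T_i$ be the largest of the resulting margins.

- If $\Lambda\le m$, apply it once for each nonempty $\mathcal K\subseteq[K]$, with $d=K-1$ and $M=2m\Lambda$. Let $k_0=\min\mathcal K$. Set $a_i=\pi_{k_0}(X_i)^m$ if $\pi_k(X_i)>0$ for all $k\in\mathcal K$, and $a_i=0$ otherwise. When $a_i>0$, give $\zeta_i$ the coordinates $\frac12+\frac1{2\Lambda}\log\frac{\pi_k(X_i)}{\pi_{k_0}(X_i)}$ for $k\in\mathcal K\setminus\{k_0\}$. Set all remaining coordinates to zero.
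- If $\Lambda>m$, apply it once for each possible value $l$ of $L^\star$, with $a_i=b_l(X_i)$, $\zeta_i=0$ and $d=M=1$.

Let $H$ be the orthogonal projection onto the column space of the $(n+1)\times K$ matrix with rows $\pi(X_i)$, and write $h_i=H_{ii}$. Estimate the conditional tail probabilities by

$$P_j=\sum_{i=1}^nH_{ji}\mathbb 1\{R_i\ge R_j\}+\min\{H_{j,n+1},0\},\qquad P(r)=\sum_{i=1}^nH_{n+1,i}\mathbb 1\{R_i\ge r\}+h_{n+1}.$$

Compute $T_{n+1}$ from the scores $S_j=\min\{1,1-P_j/\alpha\}$, $j\in[n]$. Let $\Delta=\max\{\alpha T_{n+1},4\sqrt{h_{n+1}}\}$ and define

$$\hat C_n^{\pi}(X_{n+1})=[\hat\mu(X_{n+1})\pm\hat q],\qquad \hat q=\sup\{r\ge0:P(r)\ge\alpha-\Delta\}. \tag{7}$$

The constant vector lies in the range of $H$, so $P(0)=1$ and the supremum is over a nonempty set.

**Theorem 2.** The non-randomized interval (7) has the following properties.

(a) If the data are exchangeable, it satisfies (2) at each of the precisions $1,\dots,m$.

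(b) If the data are i.i.d. and obey (1), with arbitrary $f_1,\dots,f_K$, then almost surely

$$\mathbb P\{Y_{n+1}\notin\hat C_n^\pi(X_{n+1})\mid X_1,\dots,X_{n+1}\}\le\alpha.$$

(c) If in addition the $f_k$ are atomless, then for a constant $C$ depending only on $\alpha$ and $K$,

$$\mathrm{Err}^2(\hat C_n^\pi)\le\frac Cn\,\mathbb E\big[(m\min\{\Lambda,m\})^{(K-1)/2}\big].$$

Part (a) gives the conclusion of Theorem 1 of Zhang and Candès [2024] under the same hypothesis. For the true $\pi$, part (b) eliminates the coverage gaps in their Theorems 3 and 4. The bound in (c) is $O(m^{(K-1)/2}/n)$ when the positive entries of $\pi$ are bounded below, and $O((m\log n)^{(K-1)/2}/n)$ when $\pi(X)$ is Dirichlet. For fixed $m$, it is $O(1/n)$ for every feature distribution.

## 3 The cost of posterior validity

We next show that these rates are imposed by (2) itself.

**Theorem 3.** Fix $\pi$ with $K=d+1\ge2$. Let the data be i.i.d. from a law with continuous $G(\cdot\mid x)$, under which $\pi(X)$ has a bounded density on the simplex that is bounded away from zero on some ball. There is a $c>0$, independent of $n$ and $m$, for which the following hold.

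(a) Every interval that satisfies (2) at precision $m$ for all i.i.d. laws has

$$\mathrm{Err}^2\ge c\min\{1,m^{d/2}/n\}.$$

The interval may be randomized, may use $L^\star$, and may be tailored to the true law.

(b) Suppose also that (1) holds with continuous survival functions $G_1,\dots,G_K$, and that $G_1>G_K$ on $(0,\infty)$. Then the PCP interval with the true $\pi$ has $\mathrm{Err}^2\ge c/m$. Hence it has $\mathrm{Err}^2\ge c\,n^{-2/(d+2)}$ for every choice of $m$.

To compare with Theorem 1, let $\zeta(X)$ be uniform on the cube and let $\pi$ be the softmax of $(\epsilon\zeta,0)$. For small $\epsilon>0$, this $\pi$ is $1$-smooth and meets the assumptions of Theorem 3. Taking $m=\lfloor M\rfloor$ shows that the term $M^{d/2}/n$ cannot be improved in the range $M^{d/2}\le n$. The same example shows that Theorem 2(c) is sharp for bounded $\Lambda$.

The rate $n^{-2/(d+2)}$ in (b) is polynomially slower than the rate $1/n$ of Theorem 2 at fixed $m$. It is also slower than the rate $n^{-2s/(2s+d)}$ that Corollary 1 attains, without knowing $\pi$, for $M\le n^{2/(2s+d)}$. Part (b) concerns PCP with the residual score. A different score could avoid the $1/m$ term, but not the bound in (a).

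## 4 Discussion

The PCP guarantee can be provided for all smooth clusterings at once, by one non-randomized interval, at the rate that a single clustering already requires. We close with the limitations of this result.

**Computation.** We do not know an efficient algorithm for (5). The interval (6) needs only convex programs, but our bound for it is optimal only when $\bar\eta^2=O(1/n)$. It would be useful to have both properties in one method.

**Constants and dimension.** Our constants are not optimized and grow quickly with $d$. We make no claim of empirical superiority at moderate sample sizes. By Theorem 3, a large $M$ calls for a low-dimensional summary.

**Overcoverage.** Proposition 2 of Zhang and Candès [2024] also bounds miscoverage from below without any model. Our control of overcoverage comes through $\mathrm{Err}$, and so depends on the pilot or on (1).

# Appendices

Throughout, $\|\cdot\|$ is the Euclidean norm, and $\|v\|_I$ is the norm of $v$ restricted to the indices in $I$.

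## A Margin algorithm

The algorithm has three steps: gridding, checking and thresholding. Indices with $a_i=0$ receive $T_i=0$ and are discarded, so we assume that all $a_i>0$.

**Gridding.** Let $J=\lceil\sqrt M\rceil$ and $z_i=J\zeta_i$. Divide $[0,J]^d$ into the unit cells $\nu+[0,1]^d$, $\nu\in\{0,\dots,J-1\}^d$, with a fixed rule for boundary points. Let $I_\nu$ be the set of indices in cell $\nu$. For $\theta$ in the integer grid $\Theta=\{-J,\dots,(2d+1)J\}^d$, define a positive vector $v(\theta)$ by

$$v_i(\theta)\propto a_i\exp\{\langle\theta,z_i\rangle-d\|z_i\|^2\},\qquad\|v(\theta)\|=1.$$

Put $\sigma_{\theta\nu}=\|v(\theta)\|_{I_\nu}$. Then $|\Theta|\le C_dM^{d/2}$ and $\sum_\nu\sigma_{\theta\nu}^2=1$.

**Checking.** Let $\mathcal H$ be the Sobolev Hilbert space of order $s$ on the unit cube. Since $s>d/2$, the Sobolev embedding theorem lets us scale its norm so that $\sup|g|\le\|g\|_{\mathcal H}$. Evaluation at a point is then the inner product with an element of norm at most $1$.

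Let $\Gamma\ge1$ be the constant, depending only on $d$, that is specified in Lemma 1. Let $\mathcal G_\nu$ be the set of vectors $(g_i)_{i\in I_\nu}$ such that $g_i=g(z_i-\nu)$ for some $g$ with $\|g\|_{\mathcal H}\le\Gamma$, and $g_i\ge1$ for all $i$. These vectors satisfy $1\le g_i\le\Gamma$. A set $A$ *passes check* $(\theta,\nu)$ if

$$\sum_{i\in I_\nu}g_iv_i(\theta)(\mathbb 1\{i\in A\}-\alpha)\le\frac\alpha8\Big(\frac1\Gamma-\sigma_{\theta\nu}\Big)\qquad\text{for all }g\in\mathcal G_\nu. \tag{8}$$

Subsets of passing sets pass. A set disjoint from $I_\nu$ passes, since the left side is then at most $-\alpha\sigma_{\theta\nu}$.

The right side of (8) permits a small violation in cells where $v(\theta)$ has little mass, and demands a surplus in the other cells. Lemma 1 shows that the surplus always pays for the violations.

**Thresholding.** For $i\in I_\nu$, let $t_i(\theta)$ be the least $t\ge0$ such that

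$$\{i\}\cup\{j\ne i:S_j>tv_j(\theta)\}$$

passes check $(\theta,\nu)$, with $t_i(\theta)=\infty$ if there is none. The set is a right-continuous step function of $t$, so a finite infimum is attained. Define

$$T_i=\min\Big\{1,\ \max_{\theta\in\Theta}t_i(\theta)v_i(\theta)\Big\}.$$

Equivariance, monotonicity and the lack of dependence on $S_i$ are immediate. By the representer theorem, each check is a convex program in at most $n+1$ variables. Bisection over the breakpoints computes one margin with $O(M^{d/2}\log(n+1))$ checks.

## B Technical proofs

### B.1 Proof of Proposition 1(a)

**Lemma 1.** There is a $\Gamma=\Gamma(d)$ such that every set passing all checks (8) is admissible for $b_i=a_ie^{\varphi(\zeta_i)}$, for all $\varphi\in\Phi_M$.

*Proof.* Let $\psi(z)=\varphi(z/J)$. Its first partial derivatives are bounded by $J$, and those of orders $2,\dots,s$ by $1$. For each cell $\nu$, let $p_\nu=\lfloor\nabla\psi(\nu)\rfloor$ coordinatewise, let $\theta_\nu=p_\nu+2d\nu\in\Theta$, and put

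$$\chi_\nu(z)=\psi(z)-\psi(\nu)-\langle p_\nu,z-\nu\rangle+d\|z-\nu\|^2.$$

The function $\psi(z)-\chi_\nu(z)$ equals $\langle\theta_\nu,z\rangle-d\|z\|^2$ up to a constant. Hence there is a $\beta_\nu>0$ with

$$b_i=\beta_\nu v_i(\theta_\nu)e^{\chi_\nu(z_i)}\qquad\text{for all }i. \tag{9}$$

The Hessian of $\psi$ has operator norm at most $d$. Taylor's theorem therefore gives, on all of $[0,J]^d$,

$$\chi_\nu(z)\ge\frac d2\|z-\nu\|^2+\langle\nabla\psi(\nu)-p_\nu,z-\nu\rangle\ge\frac14\|z-\nu\|^2-1. \tag{10}$$

The last step uses $\sqrt d\,x\le dx^2/4+1$.

On cell $\nu$, both vectors in the inner product have nonnegative entries, so $\chi_\nu\ge0$ there. On that cell, $\chi_\nu$ and its derivatives up to order $s$ are also bounded in terms of $d$ alone. Thus $g^\nu=\exp\chi_\nu(\nu+\cdot)$ satisfies $g^\nu\ge1$ and $\|g^\nu\|_{\mathcal H}\le\Gamma_1$ for some $\Gamma_1=\Gamma_1(d)\ge1$.

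For $p\in\mathbb Z^d$, let $\kappa(p)=\max_{z\in p+[0,1]^d}e^{1-\|z\|^2/4}$. Set $\Gamma=\Gamma_1\sum_p\kappa(p)$, which is finite and at least $\Gamma_1$. Write $\sigma_\nu=\sigma_{\theta_\nu\nu}$.

Since $v(\theta_\nu)$ is a unit vector, (9) and (10) give

$$\beta_\nu=\Big(\sum_ib_i^2e^{-2\chi_\nu(z_i)}\Big)^{1/2}\le\sum_{\nu'}\kappa(\nu'-\nu)\|b\|_{I_{\nu'}}.$$

Applying (9) with $\nu'$ gives $\|b\|_{I_{\nu'}}\le\Gamma_1\beta_{\nu'}\sigma_{\nu'}$. Summing over $\nu$, we obtain

$$\sum_\nu\beta_\nu\le\Gamma\sum_\nu\beta_\nu\sigma_\nu.$$

Now suppose that $A$ passes all checks. In each cell, use (9) and then (8) with $\theta_\nu$ and $g^\nu$. This yields

$$\sum_ib_i(\mathbb 1\{i\in A\}-\alpha)\le\frac\alpha8\sum_\nu\beta_\nu\Big(\frac1\Gamma-\sigma_\nu\Big)\le0.\qquad\square$$

It remains to show that $A=\{i:S_i>T_i\}$ passes each check $(\theta,\nu)$. We may assume that $A\cap I_\nu\ne\emptyset$. Choose $i\in A\cap I_\nu$ to minimize $S_i/v_i(\theta)$. Since $T_i<S_i\le1$, we have $t_i(\theta)<S_i/v_i(\theta)$. Every $j\in A\cap I_\nu$ therefore has $S_j>t_i(\theta)v_j(\theta)$. So $A\cap I_\nu$ is contained in the passing set that defines $t_i(\theta)$, and $A$ passes. $\square$

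### B.2 Proof of Proposition 1(b)

Fix $\theta$ and a nonempty cell $\nu$, and abbreviate $v=v(\theta)$ and $\sigma=\sigma_{\theta\nu}$. All indices below range over $I_\nu$. Let

$$D=\sum_i\min\{1,t_i(\theta)v_i\}^2.$$

We will show that

$$\mathbb ED\le16\Gamma^2\|\rho\|_{I_\nu}^2\mathbb E\,\Xi^2+C\sigma^2. \tag{11}$$

The sum of all the $T_i^2$ is at most the sum of $D$ over $(\theta,\nu)$. Summing (11) first over $\nu$ and then over $\theta$ therefore proves the claim.

*Step 1: choosing a scale.* Fix $x>0$. Choose the deterministic $t>0$ for which $e_j=tv_j$ satisfies $\sum_j\min\{e_j^2,e_j\}=x$, and put $u_j=\min\{1,e_j\}$. Then

$$\|u\|^2\le x,\qquad\sqrt x\le t\sigma\le\sqrt x+x. \tag{12}$$

For the last inequality, bound the entries $e_j\le1$ in $\ell^2$ and the others in $\ell^1$.

Set $\delta_j=\sqrt x\,\rho_j/(4\Gamma\|\rho\|_{I_\nu})$, or $\delta_j=0$ if $\rho$ vanishes on $I_\nu$. Put $y_j=1-V_j/\alpha+\delta_j$. On the event

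$$\mathcal E_x=\{16\Gamma^2\|\rho\|_{I_\nu}^2\Xi^2\le x\},$$

we have $S_j\le\min\{1,y_j\}$ for all $j$.

*Step 2: drift and fluctuation.* Define the independent random variables

$$\tau_j=\min\{u_j,(2y_j-u_j)_+\}\in[0,u_j].$$

On $\mathcal E_x$, we have $e_j\mathbb 1\{S_j>e_j\}\le\tau_j$. Indeed, $S_j>e_j$ forces $e_j=u_j<y_j$, and then $\tau_j=u_j$.

The variable $y_j$ is at most $1+\delta_j$ and has density at most $\alpha$. Hence

$$\mathbb E\tau_j\le\alpha\{u_j^2/4+u_j(1+\delta_j-u_j)\}.$$

Treating the cases $e_j\le1$ and $e_j>1$ separately gives

$$\mathbb E\tau_j-\alpha e_j\le\alpha\delta_ju_j-\tfrac34\alpha\min\{e_j^2,e_j\}.$$

Consequently, for every $g\in\mathcal G_\nu$,

$$\sum_jg_j(\mathbb E\tau_j-\alpha e_j)\le\alpha\Gamma\|\delta\|\|u\|-\tfrac34\alpha x\le-\alpha x/2. \tag{13}$$

Let $k_j\in\mathcal H$ represent evaluation at $z_j-\nu$, and put $U=\sum_j(\tau_j-\mathbb E\tau_j)k_j$. Simultaneously for all $g\in\mathcal G_\nu$,

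$$\sum_jg_j(\tau_j-\mathbb E\tau_j)\le\Gamma\|U\|_{\mathcal H}. \tag{14}$$

The summands of $U$ are independent and centered, with norms at most $u_j$. In the expansion of $\mathbb E\|U\|_{\mathcal H}^4$, every term with an unpaired index vanishes. Thus

$$\mathbb E\|U\|_{\mathcal H}^4\le3\|u\|^4\le3x^2. \tag{15}$$

*Step 3: passing the check.* Take any $i$ with $e_i<1$, so that $e_i\le\sqrt x$. Consider (8) for the set $\{i\}\cup\{j\ne i:S_j>e_j\}$, and multiply both sides by $t$. On $\mathcal E_x$, (13) and (14) bound the left side above by

$$\Gamma\sqrt x+\Gamma\|U\|_{\mathcal H}-\alpha x/2.$$

By (12), the right side is at least

$$\frac\alpha8\Big(\frac{\sqrt x}{\Gamma\sigma}-\sqrt x-x\Big).$$

Let $\omega=\sqrt x+1/\sigma$. Comparing these two bounds, the set passes on $\mathcal E_x$ whenever

$$\Gamma\|U\|_{\mathcal H}\le\sqrt x\Big(\frac{\alpha\omega}{8\Gamma}-2\Gamma\Big). \tag{16}$$

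Condition (16) does not involve $i$. When it holds together with $\mathcal E_x$, we have $t_i(\theta)\le t$ for every $i$ with $e_i<1$. For the remaining indices $u_i=1$. Hence $D\le\|u\|^2\le x$.

*Step 4: integration.* If $\omega\ge32\Gamma^2/\alpha$, the right side of (16) is at least $\sqrt x\,\alpha\omega/(16\Gamma)$. By (15) and Markov's inequality, (16) then fails with probability at most $C\omega^{-4}$. For smaller $\omega$, this bound holds trivially after increasing $C$. Therefore

$$\mathbb P\{D>x\}\le\mathbb P(\mathcal E_x^c)+C(x+\sigma^{-2})^{-2}.$$

Integrating over $x>0$ gives (11). $\square$

### B.3 Proof of Theorem 1

We condition on the pilot. The bounds for a random pilot then follow by taking expectations and using Minkowski's inequality.

*Part (a).* Let $\hat A$ be the intersection of all maximizers of $\sum_{i\in A}(\alpha-\hat V_i)$ over sets $A\subseteq[n+1]$ admissible for $\mathcal B_M$. This set is admissible and equivariant. The interval (5) misses $Y_{n+1}$ exactly when

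$$W_1+\alpha-\hat V_{n+1}>W_0,$$

that is, exactly when $n+1\in\hat A$. The interval (6) misses $Y_{n+1}$ exactly when $n+1\in\{i:S_i>T_i\}$, and this set is admissible and equivariant by Proposition 1. In both cases (4) gives (3), and hence (2).

For a learned $\hat\pi$, the invariance assumption implies that permuting the data leaves the joint law of $(Z_{[n+1]},\hat\pi)$ unchanged. With $b_i=\prod_k\hat\pi_k(X_i)^{l_k}$, the pairs $(Z_i,b_i)$ are therefore exchangeable. Both sets above are admissible for these weights, since they are admissible for all of $\mathcal B_M$. Thus (4) applies again.

*Part (c).* Let $\tilde A$ be the set of indices $i$ such that $\tilde C_n$, computed from the other $n$ points, misses $Y_i$. Applying (3) to a uniformly random permutation of a fixed sample shows that $\tilde A$ is admissible for every sample.

Given the features, the $\hat V_i$ are independent and atomless, because $\hat G$ is strictly decreasing. The maximizer in part (a) is therefore almost surely unique, and equals $\hat A$. Comparing its objective value with that of $\tilde A$ and using exchangeability gives

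$$0\le\mathbb E\big[(\alpha-\hat V_{n+1})(\mathbb 1\{n+1\in\hat A\}-\mathbb 1\{n+1\in\tilde A\})\big]. \tag{17}$$

Let $\hat\alpha$ and $\tilde\alpha$ be the conditional miscoverage probabilities of the two intervals. The variable $V_{n+1}$ is uniform and independent of $(Z_{[n]},X_{n+1})$. Up to null sets, the two events in (17) are $\{V_{n+1}<\hat\alpha\}$ and $\{V_{n+1}<\tilde\alpha\}$. Moreover,

$$\int_0^a(\alpha-v)\,dv=\frac{\alpha^2-(a-\alpha)^2}2,\qquad|\hat V_{n+1}-V_{n+1}|\le\eta(X_{n+1}).$$

Write $\hat e$ and $\tilde e$ for the two values of $\mathrm{Err}$. Then (17) and the Cauchy–Schwarz inequality yield

$$0\le\frac{\tilde e^2-\hat e^2}2+\mathbb E\big[\eta(X_{n+1})|\hat\alpha-\tilde\alpha|\big]\le\frac{\tilde e^2-\hat e^2}2+\bar\eta(\hat e+\tilde e).$$

Hence $\hat e\le\tilde e+2\bar\eta$.

*Part (b).* For the interval (6), we have $|\hat\alpha-\alpha|\le\alpha T_{n+1}+\eta(X_{n+1})$. Indeed, $\hat\alpha=0$ if $T_{n+1}=1$, and otherwise miscoverage means $\hat V_{n+1}<\alpha(1-T_{n+1})$.

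Condition on the features. Since $S_i\le1-V_i/\alpha+\eta(X_i)/\alpha$, Proposition 1(b) applies with $\rho$ proportional to $(\eta(X_i))_i$ and $\Xi^2=\sum_i\eta(X_i)^2/\alpha^2$. By exchangeability,

$$\mathbb ET_{n+1}^2=\frac1{n+1}\mathbb E\sum_iT_i^2\le CM^{d/2}(1/n+\bar\eta^2).$$

This proves the second bound.

Nothing we proved about (6) used strict monotonicity of the pilot. We may therefore take $\tilde C_n$ in part (c) to be the interval (6) with $\hat G=G$. This proves the first bound. $\square$

### B.4 Proof of Theorem 2

**Lemma 2.** Let $R_1,\dots,R_N$ be independent, and let $\xi_j(r)=\mathbb 1\{R_j\ge r\}-\mathbb P\{R_j\ge r\}$. For every $w\in\mathbb R^N$,

$$\mathbb E\sup_r\langle w,\xi(r)\rangle^2\le16\|w\|^2.$$

If $H$ is an orthogonal projection with diagonal $(h_i)$ and $\Xi_H=\sup_r\|H\xi(r)\|$, then

$$\mathbb E\,\Xi_H^2\le16\operatorname{rank}H,\qquad|(H\xi(r))_i|\le\sqrt{h_i}\,\Xi_H.$$

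*Proof.* Symmetrization bounds the first expectation by $4\,\mathbb E\sup_r(\sum_j\epsilon_jw_j\mathbb 1\{R_j\ge r\})^2$, where the $\epsilon_j$ are independent random signs. Given the $R_j$, these sums are partial sums taken in decreasing order of $R_j$. Doob's inequality bounds their expected squared maximum by $4\|w\|^2$.

For the second claim, sum the first over an orthonormal basis of the range of $H$. For the third, use $H=H^2$ and $\sum_jH_{ij}^2=h_i$. $\square$

*Part (a).* For each $l$ with $\sum_kl_k=m$, the weights $b_l(X_i)$ have the form $a_ie^{\varphi(\zeta_i)}$, $\varphi\in\Phi_M$, in one of the applications of Proposition 1. If $\Lambda\le m$, take $\mathcal K$ to be the support of $l$ and

$$\varphi(u)=2\Lambda\sum_{k\in\mathcal K\setminus\{k_0\}}l_k(u_k-1/2).$$

If $\Lambda>m$, take $\varphi=0$.

For $j\in[n+1]$, define

$$P_j^\circ=\sum_{i=1}^{n+1}H_{ji}\mathbb 1\{R_i\ge R_j\},\qquad S_j^\circ=\min\{1,1-P_j^\circ/\alpha\},$$

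and let $T_j^\circ$ be the corresponding margins. The set $A=\{j:S_j^\circ>T_j^\circ\}$ is equivariant, and it is admissible for every $b_l$ by Proposition 1(a). For $j\le n$ we have $P_j\le P_j^\circ$, so $T_{n+1}\ge T_{n+1}^\circ$ by monotonicity.

Suppose that the interval misses $Y_{n+1}$. Then $\hat q<\infty$. Since $P(r)=h_{n+1}\ge0$ for large $r$, it follows that

$$\Delta<\alpha\qquad\text{and}\qquad P_{n+1}^\circ=P(R_{n+1})<\alpha-\Delta. \tag{18}$$

Thus $T_{n+1}<1$ and $S_{n+1}^\circ>T_{n+1}\ge T_{n+1}^\circ$, so $n+1\in A$. Now (4) gives (2) at precision $m$.

A monomial in $\pi$ of degree $m'<m$ is unchanged when multiplied by $(\sum_k\pi_k)^{m-m'}=1$. It is therefore a nonnegative combination of the $b_l$, which gives (2) at precision $m'$.

*Part (b).* Condition on the features. Under (1), the vector $(G(r\mid X_i))_i$ lies in the range of $H$ for every $r$. Consequently,

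$$P(r)\ge G(r\mid X_{n+1})-F,\qquad F=\sup_r\Big|\sum_{i=1}^nH_{n+1,i}\xi_i(r)\Big|.$$

The variable $F$ is independent of $R_{n+1}$, and Lemma 2 gives $\mathbb EF\le4\sqrt{h_{n+1}}$.

If $4\sqrt{h_{n+1}}\ge\alpha$, then (18) rules out miscoverage. Otherwise, miscoverage implies $V_{n+1}<\alpha-4\sqrt{h_{n+1}}+F$. Even in the presence of atoms, $\mathbb P\{V_{n+1}\le v\}\le v$ for all $v\ge0$. The miscoverage probability is therefore at most

$$\alpha-4\sqrt{h_{n+1}}+\mathbb EF\le\alpha.$$

*Part (c).* Lemma 2 gives

$$\sup_r|P(r)-G(r\mid X_{n+1})|\le(\Xi_H+1)\sqrt{h_{n+1}}.$$

We have $P(r)<\alpha-\Delta$ for $r>\hat q$, and $P(r)\ge\alpha-\Delta$ along a sequence tending to $\hat q$. By continuity of $G$, with the convention $G(\infty\mid x)=0$, it follows that

$$|\hat\alpha-\alpha|\le\alpha T_{n+1}+(\Xi_H+5)\sqrt{h_{n+1}}. \tag{19}$$

The variable $\Xi_H$ is symmetric in the sample, and $\sum_ih_i\le K$. The second term in (19) therefore has second moment at most $C/n$.

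For the first term, let $T^{(i)}$ be the margin that the procedure computes when point $i$ is the test point. Since $|H_{ji}|\le\sqrt{h_j}$, the score it assigns to any $j\ne i$ is at most

$$\bar S_j=\min\big\{1,\ 1-V_j/\alpha+(\Xi_H+1)\sqrt{h_j}/\alpha\big\}.$$

These bounds do not depend on $i$. By monotonicity, $T^{(i)}$ is at most the $i$th margin computed from $\bar S$.

Condition on the features, and use Proposition 1(b) with $\rho_j=\sqrt{h_j/K}$ and $\Xi=\sqrt K(\Xi_H+1)/\alpha$. If $\Lambda\le m$, there are fewer than $2^K$ applications, each contributing at most $C(m\Lambda)^{(K-1)/2}$. If $\Lambda>m$, there are at most $(m+1)^{K-1}$ applications, each contributing at most $C$. Thus

$$\mathbb E\Big[\sum_i(T^{(i)})^2\,\Big|\,X_{[n+1]}\Big]\le C(m\min\{\Lambda,m\})^{(K-1)/2}.$$

Exchangeability and (19) complete the proof. $\square$

### B.5 Proof of Corollary 1

We have $G(r\mid x)=\sum_ke^{\varphi_k(\zeta(x))}G_k(r)$, where $G_k$ is the survival function of $f_k$. Each derivative of $e^{\varphi_k}$ of order at most $s$ is bounded by $Ce^{\varphi_k}$. The sum $\sum_ke^{\varphi_k}$ equals $1$ at some point of the cube, so it is at most $e^{dB}$ everywhere on the cube. As a function of $\zeta$, $G$ therefore has bounded derivatives up to order $s$, uniformly in $r$ and $K$.

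Divide the cube into $N^d$ equal subcubes, where $N=\lceil n^{1/(2s+d)}\rceil$. On each subcube and for each $r$, $G$ is within $\epsilon=CN^{-s}$ of a polynomial in $\zeta$ of degree less than $s$.

Append the query point to the $n$ additional observations, and index these points by $[n+1]$. Let $H$ project onto the evaluation vectors of such piecewise polynomials. It is block diagonal, and each block has rank bounded in terms of $d$. Define

$$\tilde G(r\mid X_i)=\sum_{j\ne i}H_{ij}\mathbb 1\{R_j\ge r\},$$

which does not use the response at $X_i$. If $i$ belongs to a block $H'$ of size $n'$, Lemma 2 and the Cauchy–Schwarz inequality give

$$\sup_r|\tilde G(r\mid X_i)-G(r\mid X_i)|\le(\Xi_{H'}+1)\sqrt{h_i}+\epsilon\big(1+\sqrt{h_in'}\big).$$

Given the features, the expected sum of squares of these bounds over the block is at most $C(1+\epsilon^2n')$. Summing over blocks and using exchangeability bounds the mean squared error at the query point by $C(N^d/n+N^{-2s})$.

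Finally, take

$$\hat G(r\mid x)=\sup_{r'\ge r}\tilde G(r'\mid x)+e^{-r}/n.$$

This pilot is strictly decreasing in $r$. Since $G$ is nonincreasing, its uniform error exceeds that of $\tilde G$ by at most $1/n$. Thus $\bar\eta^2\le Cn^{-2s/(2s+d)}$, and Theorem 1(b) applies. $\square$

### B.6 Proof of Theorem 3

Let $\mathcal O$ be a closed ball in the relative interior of the simplex on which the density of $\pi(X)$ is bounded below.

*Part (a).* Fix a value $l$ of $L^\star$, and let

$$g(x)=\exp\{-mD_{\rm KL}(l/m\,\|\,\pi(x))\}\in[0,1].$$

This function is proportional to $b_l(x)$. Put $\gamma_j=\mathbb E\,g(X)^j$ and $\epsilon=\min\{1,(n\gamma_2)^{-1/2}\}$. Let $Q$ be the law with density

$$1+\epsilon g(X)(\mathbb 1\{V<\alpha\}-\alpha),\qquad V=G(R\mid X),$$

with respect to the true law. It has the same feature distribution as the true law. The likelihood ratio $\mathcal L$ of the $n$ validation points satisfies

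$$\mathbb E\mathcal L^2\le(1+\epsilon^2\gamma_2)^n\le e.$$

Let $\hat\alpha_l$ be the conditional miscoverage, under the true law, of the interval run with $L^\star$ set to $l$. The conditional miscoverage of the same interval under $Q$ is

$$\hat\alpha_l+\epsilon g(\min\{\hat\alpha_l,\alpha\}-\alpha\hat\alpha_l)\ge\alpha+\epsilon\alpha(1-\alpha)g-2|\hat\alpha_l-\alpha|,$$

where $g=g(X_{n+1})$. The inequality holds because the left side is $2$-Lipschitz in $\hat\alpha_l$.

Applying (2) under $Q$, followed by the Cauchy–Schwarz inequality, gives

$$\epsilon\alpha(1-\alpha)\gamma_2\le2\,\mathbb E\big[\mathcal Lg|\hat\alpha_l-\alpha|\big]\le2(e\gamma_1)^{1/2}\big\{\mathbb E[g(\hat\alpha_l-\alpha)^2]\big\}^{1/2}.$$

Therefore

$$\mathbb E[(\hat\alpha-\alpha)^2\mid L^\star=l]=\frac{\mathbb E[g(\hat\alpha_l-\alpha)^2]}{\gamma_1}\ge c\,\epsilon^2(\gamma_2/\gamma_1)^2. \tag{20}$$

Pinsker's inequality and the upper bound on the density give $\gamma_2\le\gamma_1\le Cm^{-d/2}$.

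Suppose that $l/m$ is within $2/\sqrt m$ of $\mathcal O$. The points of $\mathcal O$ within $3/\sqrt m$ of $l/m$ then have volume at least $cm^{-d/2}$. At these points the KL divergence is at most the $\chi^2$ divergence, which is at most $C/m$. Thus $\gamma_2\ge cm^{-d/2}$, and (20) is at least $c\min\{1,m^{d/2}/n\}$.

Finally, $\mathbb E[\|L^\star/m-\pi(X_{n+1})\|^2\mid X_{n+1}]\le1/m$. By Chebyshev's inequality, such values of $l$ have total probability at least $\frac34\mathbb P\{\pi(X)\in\mathcal O\}$. This proves (a).

*Part (b).* Let $\mathcal O'$ be the ball concentric with $\mathcal O$ with half its radius. For $p\in\mathcal O'$, obtain $p'$ by moving mass $\lambda/\sqrt m$ from coordinate $K$ to coordinate $1$. Here $\lambda>0$ is a constant small enough that $p'\in\mathcal O$. Write $\mathsf P_p$ for the law $\mathrm{Multi}(m,p)$, and let

$$\mathcal D_p=\{l:\mathsf P_{p'}(l)\le\mathsf P_p(l)\}.$$

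We first show that $\mathsf P_{p'}(\mathcal D_p)\ge c$, uniformly in $p$ and $m$. Under $\mathsf P_{p'}$, the log-likelihood ratio of $p'$ to $p$ is a sum of $m$ i.i.d. terms. Each term is bounded by $C/\sqrt m$, has mean at most $C/m$, and has variance at least $c/m$. The Berry–Esseen theorem gives the claim for large $m$. For the finitely many remaining $m$, the draw $(0,\dots,0,m)$ lies in $\mathcal D_p$ and has probability bounded below.

Fix the validation data and $l\in\mathcal D_p$. Let $q$ and $q'$ be the PCP half-widths at test points with membership probabilities $p$ and $p'$, and let $a$ and $a'$ be their conditional miscoverage probabilities. The test point enters the half-width only through the weight on $+\infty$, so $q'\le q$. Hence

$$a'-a\ge\frac\lambda{\sqrt m}\{G_1(q)-G_K(q)\}.$$

If $a\notin[\alpha/2,(1+\alpha)/2]$, then $|a-\alpha|\ge c$. Otherwise $q$ lies in a fixed compact subset of $(0,\infty)$, on which $G_1-G_K\ge c$. In both cases,

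$$(a-\alpha)^2+(a'-\alpha)^2\ge c/m.$$

Multiply this inequality by $\mathsf P_{p'}(l)=\min\{\mathsf P_p(l),\mathsf P_{p'}(l)\}$, sum over $l\in\mathcal D_p$, integrate over $p\in\mathcal O'$, and average over the validation data. Since the density is bounded below on $\mathcal O$, we obtain $\mathrm{Err}^2\ge c/m$.

PCP satisfies (2), so part (a) applies to it as well. The last claim follows from

$$\max\big\{1/m,\ \min\{1,m^{d/2}/n\}\big\}\ge n^{-2/(d+2)}.\qquad\square$$
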